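# An Exact Relaxation and Spectral Certificate for Full Power System State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted least-squares (WLS) formulation of power system state estimation is nonconvex. Its standard semidefinite relaxation becomes loose under noise, and the known exact certificates apply only after the voltage magnitudes have been frozen. This paper gives a semidefinite relaxation of the full problem, with unknown magnitudes, unknown angles and arbitrary weights, and proves that it is exact under noise. The relaxation has no tuning parameter, and a candidate estimate is certified by the spectrum of one sparse matrix. For almost all line admittances, the guarantee applies whenever the meters that report both power components at a bus with a voltmeter pass the classical spanning-tree observability test. We give noise thresholds for worst-case and Gaussian errors, the first of which is optimal up to a constant. We also show that observability in the Jacobian sense is not enough: even with no noise and a constant observability margin, estimation is NP-hard.

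## I. Introduction

Power System State Estimation (PSSE) infers the bus voltages of a grid from noisy readings of power and voltage magnitude. Since Schweppe and Wildes [1], the estimate has been defined as the global minimizer of a weighted least-squares objective. In practice it is computed by Gauss–Newton, which can stop at a spurious solution [2].

Convex relaxation is the natural remedy, but the known relaxations do not compute this estimate from noisy data. The standard semidefinite program [3] tends to be very loose once noise is present [4]. Penalized relaxations [5], [6] recover noiseless states and have error bounds, and equivalent-circuit estimators [7] are linear. Both change the objective, so neither certifies the WLS estimate.

Guzel and Zhang [4] found that fixing the voltage magnitudes turns PSSE into phase synchronization, whose relaxation is often exact. Guzel, McRae and Zhang [8] proved exactness for this angle subproblem at low noise. Their analysis needs infinite weights on all magnitudes and equal weights on active and reactive power, and they pose the removal of these restrictions as an open direction. The restrictions matter. In their experiments, noise in the frozen magnitudes lowers the certification threshold by two to three orders of magnitude.

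This paper removes both restrictions. We add one small moment block per voltmeter to the standard relaxation (Section III) and obtain a spectral certificate for the joint problem (Section IV). We then prove that the relaxation is exact and the certificate succeeds below explicit noise thresholds (Section V). For a typical meter set, the Gaussian threshold reads

$$\sigma\ \lesssim\ \frac{\gamma}{(1+\nu)\,\tau^{1/4}\sqrt{\log n}} .$$

Here $\gamma$ is a spectral margin, $\nu$ bounds the amplification of noise at a single bus, and $\tau$ counts the weakly observed modes. The line admittances enter only through these three quantities. To our knowledge, this is the first exactness guarantee for a polynomial-size relaxation of the full noisy WLS problem.

We also determine which notion of observability is responsible (Section VI). It is asserted in [8] that the relevant margin equals the classical Jacobian margin $\rho$. A three-bus example shows that this is false. We prove that estimation is NP-hard even when $\rho$ is bounded below and the noise is zero. The condition $\gamma>0$ is instead generically equivalent to the topological criterion of Krumpholz, Clements and Davis [9].

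Several ingredients are borrowed. Replacing a power reading by an apparent admittance appears in [7] and underlies [4]. The local variables are those of the branch flow model [10]. The blocks are truncated moment matrices [11], which have been used for optimal power flow [12]. Certificates of corank one are standard in phase synchronization [13], [14], and their stability under noise is studied in general in [15]. The main new step is Lemma 1, a global inequality that survives relaxation and supplies the curvature missing from the standard semidefinite program.

### Notation

Write $\mathrm j=\sqrt{-1}$, $\odot$ for the entrywise product, $e_b$ for a coordinate vector, and $X_i$ for row $i$ of $X$. The norms $\|X\|_{\rm op}$, $\|X\|_F$ and $\|X\|_{2,\infty}$ are the operator norm, the Frobenius norm and the largest row norm. Eigenvalues and singular values are listed in decreasing order. The symbols $c$ and $\lesssim$ involve only absolute constants unless stated otherwise.

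## II. Background

### A. Complex power equations

The state of a network with $n\ge2$ buses is $v\in\mathbb C^n$. Power meter $k$ sits at bus $b(k)$ and sees the current $A_kv$, where $A_k$ is a row of the bus or branch admittance matrix. It measures

$$s_k(v)=v_{b(k)}\,\overline{A_kv},$$

with weights $w_{p,k},w_{q,k}\ge0$ on the real and imaginary parts. A nonempty set $\mathcal B$ of buses has voltmeters, with readings $\tilde u_b$ and weights $w_b>0$. The general results of Sections III–V hold for any complex matrix $A$.

Set $d_k=\min(w_{p,k},w_{q,k})$ if $b(k)\in\mathcal B$, and $d_k=0$ otherwise. Meter $k$ is *complete* if $d_k>0$. This is the usual configuration of a remote terminal unit. Incomplete meters are allowed and keep their weight in the objective.

### B. Weighted least-squares formulation

Index the real measurements of positive weight by $i=1,\dots,N$. Measurement $i$ has a bus $b(i)$ and a row vector $a_i$. This row is $\sqrt{w_{p,k}}A_k$ for active power, $\mathrm j\sqrt{w_{q,k}}A_k$ for reactive power, and $\sqrt{w_b}\,e_b^T$ for a voltmeter. The weighted measurement map is

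$$h_i(v)=\operatorname{Re}\big(\bar v_{b(i)}\,a_iv\big)\ \text{ (power)},\qquad h_i(v)=\sqrt{w_b}\,|v_b|\ \text{ (voltmeter)}.$$

Let $N_b$ count the measurements at bus $b$, and let $p_{[b]}$ be the corresponding part of a vector $p\in\mathbb R^N$.

Given $\tilde h=h(v_{\rm gnd})+\epsilon$, the estimation problem is

$$\min_{v\in\mathcal V}\ F(v):=\|h(v)-\tilde h\|^2,\qquad \mathcal V:=\{v:\tfrac12\le|v_b|\le\tfrac32\ \text{ for all } b\in\mathcal B\}.\tag{WLS}$$

We assume throughout that $\frac34\le|v_{{\rm gnd},b}|\le\frac54$ per unit for $b\in\mathcal B$. Angles are unrestricted. Since $F$ is invariant under a global phase, "unique" always means unique up to this phase.

### C. Observability

The classical margin is $\rho=\sigma_{2n-1}(H)$, where $H$ is the Jacobian of $h$ at $v_{\rm gnd}$ in polar coordinates [8].

The topological test [9] ignores numerical values. A flow meter *sees* its own branch, and an injection meter sees every branch at its bus. A set of meters is *topologically observable* if the branches of some spanning tree can be assigned to distinct meters that see them.

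## III. The Semidefinite Relaxation

### A. Construction

Fix $b\in\mathcal B$. Introduce a real variable $u$ and, for each power meter $k$ at $b$, a complex variable $\iota_k$. They stand for

$$u=|v_b|,\qquad \iota_k=\bar v_b\,A_kv/|v_b|,\tag{1}$$

so that $\bar s_k=u\iota_k$. Let $\mathcal P_b$ be the real affine polynomials in $(u,\operatorname{Re}\iota_k,\operatorname{Im}\iota_k)$. Every $h_i$ at bus $b$ is a polynomial in $\mathcal P_b+u\mathcal P_b$.

The unknowns of the relaxation are a Hermitian $n\times n$ matrix $W\succeq0$ and, for each $b\in\mathcal B$, a linear functional $\mathcal L_b$ on polynomials of degree at most four. With $\psi(u)=(u-\frac12)(\frac32-u)$, we require

$$\mathcal L_b(1)=1,\qquad \mathcal L_b(f^2)\ge0\ \ (f\in\mathcal P_b+u\mathcal P_b),\qquad \mathcal L_b(\psi f^2)\ge0\ \ (f\in\mathcal P_b),\tag{2}$$

$$\mathcal L_b(u^2)=W_{bb},\qquad \mathcal L_b(u\iota_k)=A_kWe_b,\qquad \mathcal L_b(|\iota_k|^2)=A_kWA_k^*.\tag{3}$$

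If $b(i)\in\mathcal B$, write $\mathcal L=\mathcal L_{b(i)}$. Otherwise, read $h_i$ as the number $\operatorname{Re}(a_iWe_{b(i)})$ and $\mathcal L$ as the identity. The relaxation is

$$\min\ \Phi:=\sum_{i=1}^N\mathcal L\big[(h_i-\tilde h_i)^2\big]\quad\text{subject to } W\succeq0,\ (2),\ (3).\tag{SDP}$$

This is a semidefinite program. At a bus with $m_b$ power meters, (2) consists of two matrix inequalities, of orders $4m_b+3$ and $2m_b+2$.

Each $v\in\mathcal V$ gives a feasible point with $\Phi=F(v)$: take $W=vv^*$ and let $\mathcal L_b$ be evaluation at (1). We call this point the *lift* of $v$.

### B. A global secant inequality

For $z\in\mathcal V$ and a complete meter $k$, let $y_k(z)=A_kz/z_{b(k)}$ be the apparent admittance. For $b\in\mathcal B$, put

$$\|y\|_b^2=\sum_{k:\,b(k)=b}d_k|y_k|^2,\qquad \mu_b(z)=2+6\|y(z)\|_b/\sqrt{w_b}.$$

Let $C(z)$ have one row for each complete meter:

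$$C_k(z)=\frac{\sqrt{d_k}}{\mu_{b(k)}(z)}\Big(A_k-y_k(z)\,e_{b(k)}^T\Big).$$

Then $C(z)z=0$. Up to positive row and column scalings, $C_0:=C(v_{\rm gnd})$ is the noiseless matrix of [8].

**Lemma 1.** *Let $z\in\mathcal V$, take any feasible point of (SDP), and put $D_i=\mathcal L[(h_i-h_i(z))^2]$. Then, for every $b\in\mathcal B$,*

$$\sum_{k:\,b(k)=b}C_k(z)\,W\,C_k(z)^*\ \le\ \sum_{i:\,b(i)=b}D_i.\tag{4}$$

*In particular,*

$$\|C(z)v\|\le\|h(v)-h(z)\|\qquad\text{for all }v,z\in\mathcal V.\tag{5}$$

*Proof.* A quadratic $q(u)$ that is nonnegative on $[\frac12,\frac32]$ is a sum of squares plus a nonnegative multiple of $\psi$ (Markov–Lukács). Hence (2) gives

$$\mathcal L_b(qf^2)\ge0\qquad\text{for all }f\in\mathcal P_b.\tag{6}$$

Consider tuples $f=(f_k)$ whose real and imaginary parts lie in $\mathcal P_b+u\mathcal P_b$. By (2), $[f]:=(\sum_kd_k\mathcal L_b|f_k|^2)^{1/2}$ is a seminorm on them.

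Take $f_k=\iota_k-y_ku$, where $y=y(z)$. By (3), the left side of (4) equals $[f]^2/\mu_b(z)^2$. Since $\bar s_k(z)=y_k|z_b|^2$,

$$uf_k=\big(u\iota_k-\bar s_k(z)\big)-y_k\,(u+|z_b|)(u-|z_b|).\tag{7}$$

Let $D_{[b]}$ be the right side of (4). The first term in (7) has seminorm at most $\sqrt{D_{[b]}}$, because $d_k\le w_{p,k},w_{q,k}$. By (6) with $q=9-(u+|z_b|)^2$, the second has seminorm at most $3\|y\|_b\sqrt{D_{[b]}/w_b}$.

Finally, (6) with $q=u^2-\frac14$ gives $[f]\le2[uf]$. Thus $[f]\le\mu_b(z)\sqrt{D_{[b]}}$, which is (4). Summing (4) at the lift of $v$ gives (5). ∎

## IV. Spectral Certification

For $r\in\mathbb R^N$ and $z\in\mathcal V$, define the Hermitian matrix $M(r,z)$ by

$$x^*M(r,z)x=\sum_i t_i(z)\,r_i\operatorname{Re}\big(\bar x_{b(i)}a_ix\big).$$

Here $t_i=1$ for a power measurement, and $t_i=1/(2|z_b|)\le1$ for the voltmeter at $b$.

Power measurements are quadratic forms. For voltmeters, use the identity $u-u'=[u^2-u'^2-(u-u')^2]/(2u')$. It follows that every feasible point satisfies

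$$\sum_ir_i\big(\mathcal Lh_i-h_i(z)\big)=\operatorname{tr}(MW)-z^*Mz-\sum_{i\ \rm voltmeter}\frac{r_iD_i}{2h_i(z)},\tag{8}$$

where $M=M(r,z)$.

The certificate matrix is

$$S(z):=C(z)^*C(z)-4M\big(\tilde h-h(z),\,z\big).$$

It is computed from the data and $z$ alone. It is sparse, because it couples two buses only if they appear in a common measurement. Applying (8) to lifts near $z$ shows that $S(z)z=-4Mz$ is the gradient of $F$ at $z$.

Call $z\in\mathcal V$ *certified* if

$$|z_b|\le2\tilde u_b\ \ (b\in\mathcal B),\qquad S(z)z=0,\qquad\lambda_{n-1}(S(z))>0.$$

**Theorem 2 (Spectral certification).** *Let $z\in\mathcal V$ satisfy $|z_b|\le2\tilde u_b$ for $b\in\mathcal B$, and put $S=S(z)$. Every feasible point of (SDP) satisfies*

$$\Phi\ \ge\ F(z)+\tfrac12\big(\operatorname{tr}(SW)-z^*Sz\big).\tag{9}$$

*If $z$ is certified, then it is the unique solution of (WLS), the optimal value of (SDP) is $F(z)$, and every solution of (SDP) has $W=zz^*$.*

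*Proof.* Put $r=\tilde h-h(z)$, $M=M(r,z)$ and $C=C(z)$. Expanding the squares and using (8) gives

$$\Phi=F(z)+\sum_{i\ \rm power}D_i+\sum_{i\ \rm voltmeter}\frac{\tilde u_{b(i)}}{|z_{b(i)}|}D_i-2\big(\operatorname{tr}(MW)-z^*Mz\big).$$

Each $D_i$ is nonnegative and has coefficient at least $\frac12$. Since $Cz=0$,

$$2\big(\Phi-F(z)\big)\ge\Big(\sum_iD_i-\operatorname{tr}(C^*CW)\Big)+\big(\operatorname{tr}(SW)-z^*Sz\big).\tag{10}$$

The first bracket is nonnegative by Lemma 1, which proves (9).

If $z$ is certified, then $S\succeq0$ and its kernel is spanned by $z$. So $\Phi\ge F(z)$, with equality at the lift of $z$. At any solution, both brackets in (10) vanish. The second forces $W$ to be a multiple of $zz^*$, and the first then forces $D_i=0$ for all $i$.

For $b\in\mathcal B$, this means $\mathcal L_b[(u-|z_b|)^2]=0$. By Cauchy–Schwarz, $W_{bb}=\mathcal L_b(u^2)=|z_b|^2$. Hence $W=zz^*$. Uniqueness for (WLS) follows by considering lifts. ∎

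Inequality (9) also handles approximately stationary points. If every bus has a voltmeter, the optimality gap at $z$ is at most $\frac12z^*Sz+\frac98n\max\{0,-\lambda_{\min}(S)\}$.

## V. Noise Thresholds

### A. The spectral margin

Define a row vector $\ell$, a matrix $K$ and the *spectral margin* $\gamma$ by

$$\ell x=\frac{\sum_{b\in\mathcal B}w_b\,\bar v_{{\rm gnd},b}\,x_b}{\big(\sum_{b\in\mathcal B}w_b|v_{{\rm gnd},b}|^2\big)^{1/2}},\qquad K=C_0^*C_0+\ell^*\ell,\qquad\gamma=\lambda_{\min}(K)^{1/2}.$$

Since $C_0v_{\rm gnd}=0$ and $\ell v_{\rm gnd}>0$, we have $\gamma>0$ exactly when $\operatorname{rank}C_0=n-1$. We assume $\gamma>0$ in this section. By (5), the sublevel sets of $F$ in $\mathcal V$ are then compact, so (WLS) has a solution $v_{\rm wls}$.

Put $G=K^{-1/2}$. Let $U$ and $Y$ be the $N\times n$ matrices with rows $U_i=e_{b(i)}^TG$ and $Y_i=a_iG$. They record how errors propagate to the metered voltages and currents. The thresholds depend on three numbers:

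$$\alpha=\|U\|_{2,\infty}(1+\|Y\|_{\rm op})+\max_{b\in\mathcal B}\sqrt{N_b/w_b},$$

$$\beta=\|U\|_{\rm op}(1+\|Y\|_{2,\infty}),\qquad\chi=\|U\|_F(1+\|Y\|_{2,\infty}).$$

By Cauchy–Schwarz, for all $p\in\mathbb R^N$, $z\in\mathcal V$ and $b\in\mathcal B$,

$$\max\Big\{\|p_{[b]}\|/\sqrt{w_b},\ \ \|\operatorname{Diag}(p)U\|_{\rm op},\ \ \|GM(p,z)G\|_{\rm op}\Big\}\le\alpha\|p\|.\tag{11}$$

**Lemma 3.** *Let $z\in\mathcal V$, $p=h(z)-h(v_{\rm gnd})$ and $r=\tilde h-h(z)$.*

*(a) Suppose $\|p_{[b]}\|\le\sqrt{w_b}/12$ for all $b\in\mathcal B$, and $\|\operatorname{Diag}(p)U\|_{\rm op}\le1/12$. Then $z$ is interior to $\mathcal V$, and $\|C(z)Gg\|\ge\frac5{12}\|g\|$ whenever $\ell Gg=0$.*

*(b) Suppose in addition that $z$ is stationary, that $|r_i|\le\sqrt{w_{b(i)}}/4$ at each voltmeter, and that $\|GM(r,z)G\|_{\rm op}\le1/24$. Then $z$ is certified.*

The proof is in Appendix A.

### B. Worst-case noise

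**Theorem 4 (Worst-case noise).** *If $\alpha\|\epsilon\|\le1/24$, then $v_{\rm wls}$ is certified, so (SDP) returns $W=v_{\rm wls}v_{\rm wls}^*$. Moreover:*

1. *$v_{\rm wls}$ is the unique minimizer of $F$ over all of $\mathbb C^n$;*
2. *it is the only stationary point with $F\le(24\alpha)^{-2}$;*
3. *$\min_{\lambda\in\mathbb C}\|v_{\rm wls}-\lambda v_{\rm gnd}\|\le2\|\epsilon\|/\gamma$.*

*Proof.* Let $z\in\mathbb C^n$ have $F(z)\le(24\alpha)^{-2}$. In the notation of Lemma 3, $\alpha\|r\|\le1/24$ and $\alpha\|p\|\le1/12$. The voltmeter entries of $p$ then show that $z\in\mathcal V$.

By (11), the hypotheses of Lemma 3(a) hold, and so do those of (b) if $z$ is stationary. This sublevel set contains $v_{\rm gnd}$. Hence it contains $v_{\rm wls}$, which is interior and therefore stationary. Theorem 2 now gives everything except item 3.

For item 3, write $v_{\rm wls}=\lambda v_{\rm gnd}+x$ with $\ell x=0$. By (5), $\gamma\|x\|\le\|C_0x\|\le2\|\epsilon\|$. ∎

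No method can improve this threshold in general by more than a constant, because the estimate itself stops being unique.

**Proposition 5.** *There are three-bus networks with $\gamma$ arbitrarily small, and errors with $\alpha\|\epsilon\|\lesssim1$, for which the solution of (WLS) is not unique.*

The proof is in Appendix C.

### C. Gaussian noise

For random errors, $\|\epsilon\|$ grows like $\sqrt N$. The next theorem avoids paying for this norm.

**Theorem 6 (Gaussian noise).** *Let $\epsilon\sim\mathcal N(0,\sigma^2I_N)$, $\delta\in(0,1)$ and $L=\log(2N/\delta)$. There is an absolute constant $c>0$ such that, if*

$$\eta:=\sigma\sqrt L\,\big(\alpha+\beta+\sqrt{\alpha\chi}\big)\le c,$$

*then $v_{\rm wls}$ is certified with probability at least $1-\delta$. On this event, (SDP) returns the maximum likelihood estimate over $\mathcal V$.*

The proof is in Appendix B. To express both thresholds in network terms, put

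$$\nu=\max_b\,(K^{-1})_{bb}^{1/2}\le1/\gamma,\qquad\tau=\gamma^2\operatorname{tr}K^{-1}\in[1,n].$$

**Corollary 7.** *Suppose that all power meters are complete, all weights lie in $[1/\kappa,\kappa]$, $N_b\le\kappa$, and $|s_k(v_{\rm gnd})|\le\kappa$. There is $c_\kappa>0$, depending only on $\kappa$, such that the hypotheses of Theorems 4 and 6 follow respectively from*

$$\|\epsilon\|\le c_\kappa\min\{1,\gamma/\nu\}\qquad\text{and}\qquad\sigma\le\frac{c_\kappa\,\gamma}{(1+\nu)\,\tau^{1/4}\sqrt L}.$$

*Proof.* Constants here depend on $\kappa$. We have $\|U\|_{2,\infty}\le\nu$, $\|U\|_{\rm op}\lesssim1/\gamma$ and $\|U\|_F\lesssim\sqrt\tau/\gamma$. Testing $K$ on $v_{\rm gnd}$ gives $\gamma\lesssim1$.

Each $a_i$ is a bounded multiple of a row of $C_0$ plus a bounded multiple of $e_{b(i)}^T$. Each row of $C_0$ is used at most twice, and $\|C_0G\|_{\rm op}\le1$. So $\|Y\|_{\rm op}\lesssim1/\gamma$ and $\|Y\|_{2,\infty}\lesssim1+\nu$. Hence

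$$\alpha\lesssim1+\nu/\gamma,\qquad\beta\lesssim(1+\nu)/\gamma,\qquad\chi\lesssim\sqrt\tau\,(1+\nu)/\gamma.\qquad∎$$

For comparison, the angle-only certificate of [8, Lemma 8] needs $\|\epsilon\|$ below the squared margin divided by the largest column norm of $C_0$. That norm scales with the largest admittance.

As an example, take a two-dimensional periodic grid with $n$ buses and unit lines, at the flat state, with all injections and magnitudes metered. Then $\gamma\asymp1/n$, $\nu\asymp\sqrt n$ and $\tau\asymp1$. The condition in [8] allows $\sigma\lesssim n^{-5/2}$ with exactly known magnitudes. Corollary 7 allows $\sigma\lesssim n^{-3/2}/\sqrt{\log n}$ with unknown magnitudes.

The analysis also shows why the blocks $\mathcal L_b$ are needed. The standard relaxation evaluates the measurements directly on $W\succeq0$. Its gradient at $v_{\rm wls}v_{\rm wls}^*$ is $-2M(r,v_{\rm wls})$, so exactness requires $M(r,v_{\rm wls})\preceq0$. Step 4 of Appendix B shows that $M(r,v_{\rm wls})/\sigma$ converges in law to a centered Gaussian matrix as $\sigma\to0$. Unless that limit is identically zero, symmetry bounds the limiting probability of exactness by $\frac12$. For (SDP), this probability tends to one.

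## VI. The Role of Observability

### A. Topological observability suffices

We now use the standard branch model. The current into branch $e=\{b,b'\}$ at bus $b$ has the form

$$c_{e,b}\,\upsilon_e\,v_{b'}+(\text{a multiple of }v_b),$$

where $\upsilon_e$ is the series admittance and $c_{e,b}\neq0$ is fixed by the tap ratio. An injection is the sum of these currents and a shunt term. Each bus has at most one injection meter.

**Theorem 8.** *Fix a ground truth with no zero entry. If the complete meters are topologically observable, then $\gamma>0$ for all series admittances outside a proper algebraic set. The same holds among lossless networks. If they are not topologically observable, then $\gamma=0$.*

*Proof.* Write $v=v_{\rm gnd}$ and $b=b(k)$. For any $f\in\mathbb C^n$,

$$\big(A_k-y_k(v)e_b^T\big)(v\odot f)=\sum_{b'\ne b}A_{kb'}v_{b'}(f_{b'}-f_b).$$

So $C_0$ has the same rank as $\Theta\mathsf F$, where $\mathsf F$ is the incidence matrix. Here $\Theta_{ke}$ is a nonzero constant times $\upsilon_e$ if meter $k$ sees $e$, and is zero otherwise.

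Delete one column of $\mathsf F$, which preserves the rank, and choose a set $\mathcal K$ of $n-1$ complete meters. By Cauchy–Binet, the corresponding minor is

$$\sum_{\mathcal T\text{ spanning tree}}\pm\det\Theta_{\mathcal K,\mathcal T}.$$

Each term is a constant times $\prod_{e\in\mathcal T}\upsilon_e$, so different trees cannot cancel. The term vanishes if $\mathcal T$ cannot be matched to $\mathcal K$.

If a matching exists, it is unique. Indeed, a cycle in the bipartite graph between $\mathcal K$ and $\mathcal T$ could pass only through injection meters, and it would give a cycle in $\mathcal T$. So the determinant is a single nonzero product.

Thus some minor is a nonzero polynomial in $\upsilon$ exactly when the meters are topologically observable. A nonzero polynomial cannot vanish on all purely imaginary vectors, which covers lossless networks. ∎

Theorems 4 and 8 together show that, generically, a network whose complete meters pass the spanning-tree test can be estimated to certified global optimality, at any loading and any angles, for all errors in a ball of positive radius.

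### B. Jacobian observability does not

Lemma 4 of [8] asserts that, with fixed magnitudes, $\rho$ equals $\sigma_{n-1}$ of the noiseless matrix. But $\rho$ is a minimum over real angle perturbations, while that singular value is a minimum over complex vectors. The second can vanish when the first does not.

For example, join bus 1 to buses 2 and 3 by identical lossless lines. Meter all magnitudes and the complex injection at bus 1. Take $v_{\rm gnd}=(1,e^{\mathrm j\phi},e^{-\mathrm j\phi})$ with $0<\phi\le\pi/4$. For real $x,x'$,

$$|e^{\mathrm j\phi}x+e^{-\mathrm j\phi}x'|^2\ge2\sin^2\!\phi\ (x^2+x'^2),\tag{12}$$

so $\rho>0$. Yet $C_0$ has rank one, and $\bar v_{\rm gnd}$ produces exactly the same data.

Theorems 5, 6 and 9 of [8] therefore fail as stated, already at zero noise. The matrix lemmas behind them are phrased in terms of $\sigma_{n-1}(C_0)$ and are not affected. The next theorem shows that no other efficient algorithm can restore a guarantee in terms of $\rho$.

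**Theorem 9 (Hardness).** *Fix $\phi\in(0,\pi/4]$ with rational sine and cosine. Consider noiseless instances with the following properties:*

- *all lines are lossless with unit reactance, and parallel lines are allowed;*
- *all power meters have $w_p=w_q=1$, and every bus has a voltmeter with a common weight in $[1,\infty]$;*
- *the ground truth has unit magnitudes and angles in $[-\phi,\phi]$;*
- *$\rho\ge c\phi$.*

*It is NP-hard to compute the angles of some WLS solution, relative to a reference bus, with all errors less than $\phi$. If the solution is promised to be unique, there is still no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix D. Power flow feasibility was already known to be NP-hard [16], [17]. The additional content here is that the instances are feasible, well observed, and arbitrarily close to the flat state.

## VII. Conclusions

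The full WLS state estimation problem has a sparse semidefinite relaxation that remains exact under noise, and its solution can be certified by an eigenvalue computation. The governing condition is topological observability by complete meters. A positive Jacobian margin cannot replace it.

The results have limits. Incomplete meters are handled exactly, but they do not contribute to $\gamma$. Outside the regime of Theorem 4, optimality is certified within the voltage band $\mathcal V$. The thresholds deteriorate as the voltmeter weights tend to infinity, which is the case treated in [8]. They are not claimed to be sharp on every network, and we do not know whether the factor $\tau^{1/4}$ is necessary. We have not run numerical experiments.

## Appendix: Proofs

### A. Stability of the certificate (Lemma 3)

(a) The voltmeter entries of $p$ give $|z_b|\in[\frac23,\frac43]$, so $z$ is interior. Write $\mu_b=\mu_b(v_{\rm gnd})$. Apply (4) with base point $v_{\rm gnd}$ to the lift of $z$. This gives

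$$|z_b|\,\|y(z)-y(v_{\rm gnd})\|_b\le\mu_b\|p_{[b]}\|.$$

Hence $\|y(z)-y(v_{\rm gnd})\|_b\le2\mu_b\|p_{[b]}\|$, and therefore

$$\mu_b(z)\le\mu_b\big(1+12\|p_{[b]}\|/\sqrt{w_b}\big)\le2\mu_b.$$

Let $x=Gg$ with $\ell x=0$, so that $\|C_0x\|=\|g\|$. The triangle inequality gives

$$2\|C(z)x\|\ge\|C_0x\|-2\Big(\sum_{b\in\mathcal B}\|p_{[b]}\|^2|x_b|^2\Big)^{1/2}\ge\|g\|-2\|\operatorname{Diag}(p)Ug\|\ge\tfrac56\|g\|.$$

(b) We have $\tilde u_b\ge|z_b|-\frac14\ge|z_b|/2$, and stationarity gives $S(z)z=0$. For $x=Gg$ in the $(n-1)$-dimensional space $\ker\ell$,

$$x^*S(z)x\ge\big(\tfrac{25}{144}-\tfrac4{24}\big)\|g\|^2=\tfrac1{144}\|g\|^2.$$

By Courant–Fischer, $\lambda_{n-1}(S(z))>0$. ∎

### B. Gaussian noise (Theorem 6)

We compare $v_{\rm wls}$ with the solution of the linearized problem, using only global optimality and (5). Put $\varsigma=\sigma\sqrt L$ and $E=\varsigma^2\chi$. Then

$$\alpha\varsigma\le\eta,\qquad\beta\varsigma\le\eta,\qquad\alpha E\le\eta^2.$$

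We take $\eta$ below a small absolute constant throughout.

Two standard tail bounds are used. A centered Gaussian vector $X$ satisfies

$$\Pr\{\|X\|^2>t\,\mathbb E\|X\|^2\}\le\sqrt2\,e^{-t/4}.\tag{13}$$

For fixed Hermitian $n\times n$ matrices $B_j$ and independent standard normals $\xi_j$, [18] gives

$$\Pr\Big\{\Big\|\sum_j\xi_jB_j\Big\|_{\rm op}\ge t\Big\}\le2n\exp\Big(-\frac{t^2}{2\|\sum_jB_j^2\|_{\rm op}}\Big).\tag{14}$$

**Step 1: the linearized problem.** Let $J:\mathbb C^n\to\mathbb R^N$ be the real-linear derivative of $h$ at $v_{\rm gnd}$. Differentiating (5) gives $\|C_0x\|\le\|Jx\|$. Cauchy–Schwarz on the voltmeter entries gives $|\operatorname{Re}\ell x|\le\|Jx\|$. Thus

$$\|K^{1/2}x\|\le\sqrt2\,\|Jx\|\qquad\text{whenever }\operatorname{Im}\ell x=0.$$

In particular, $N\ge2n-1$.

Split $\epsilon=\epsilon_\parallel+\epsilon_\perp$ into its components in and orthogonal to the range of $J$. They are independent. Since $J(\mathrm jv_{\rm gnd})=0$, there is a unique $x=Gg$ with $Jx=\epsilon_\parallel$ and $\operatorname{Im}\ell x=0$. The vector $g$ is the image of $\epsilon_\parallel$ under a real-linear map of norm at most $\sqrt2$. Hence $\mathbb E\|Xg\|^2\le4\sigma^2\|X\|_F^2$ for every fixed complex matrix $X$.

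Put $M_\perp=M(\epsilon_\perp,v_{\rm gnd})$. By (8), the orthogonality of $\epsilon_\perp$ to the range of $J$ means that $M_\perp v_{\rm gnd}=0$. Define

$$T:=GM_\perp G=\sum_i\epsilon_{\perp,i}B_i,\qquad B_i=\tfrac12t_i(v_{\rm gnd})\,(U_i^*Y_i+Y_i^*U_i).$$

The inequality $(X+X^*)^2\preceq2(XX^*+X^*X)$ gives

$$B_i^2\preceq\tfrac12\big(\|Y_i\|^2U_i^*U_i+\|U_i\|^2Y_i^*Y_i\big).$$

By independence of $\epsilon_\parallel$ and $\epsilon_\perp$, we have $\mathbb ET^2\preceq\sigma^2\sum_iB_i^2$. Therefore $\|\mathbb ET^2\|_{\rm op}\le\sigma^2(\alpha^2+\beta^2)$ and $\mathbb E\|T\|_F^2\le\sigma^2\chi^2$.

Let $\omega_i=|U_ig|\,|Y_ig|$. Apply (13) to $O(N)$ vectors and (14) once. With probability at least $1-\delta$, all of the following hold:

- $\|\epsilon_\parallel\|_\infty\lesssim\varsigma$ and $\|\epsilon_\perp\|_\infty\lesssim\varsigma$;
- $\|Ug\|_\infty\lesssim\varsigma\|U\|_{2,\infty}$, $\ \|Yg\|_\infty\lesssim\varsigma\|Y\|_{2,\infty}$ and $\|Ug\|\lesssim\varsigma\|U\|_F$;
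- $\|T\|_{\rm op}\lesssim\eta$ and $\|T\|_F\lesssim\varsigma\chi$;
- $\|Tg\|\lesssim\varsigma\|T\|_F$, by conditioning on $\epsilon_\perp$;
- $|g^*Tg|\lesssim\varsigma\|\omega\|$, by conditioning on $\epsilon_\parallel$.

We work on this event. It implies

$$\|Ug\|_\infty\lesssim\eta,\qquad\|\omega\|+\|\epsilon_\perp\odot Ug\|+\|Tg\|\lesssim E,\qquad|g^*Tg|\lesssim\varsigma E.\tag{15}$$

**Step 2: the comparison point.** Let $v_{\rm lin}=v_{\rm gnd}+x$. Since $|x_b|\lesssim\eta$ on $\mathcal B$, we have $v_{\rm lin}\in\mathcal V$ and $\ell v_{\rm lin}\ne0$. Put

$$q=h(v_{\rm lin})-h(v_{\rm gnd})-\epsilon_\parallel.$$

For a power measurement, $q_i=\operatorname{Re}(\bar x_{b(i)}a_ix)$. For a voltmeter, $0\le q_i\le\sqrt{w_b}\,|x_b|^2/(2|v_{{\rm gnd},b}|)$. In both cases $|q_i|\le\omega_i$, so $\|q\|\lesssim E$.

Suppose $p=\epsilon_\parallel+p'$ with $\|p'\|\lesssim E$. By (11),

$$\frac{\|p_{[b]}\|}{\sqrt{w_b}}\lesssim\varsigma\sqrt{\frac{N_b}{w_b}}+\alpha E\lesssim\eta,\qquad\|\operatorname{Diag}(p)U\|_{\rm op}\lesssim\varsigma\beta+\alpha E\lesssim\eta.\tag{16}$$

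In particular, Lemma 3(a) applies to $v_{\rm lin}$.

**Step 3: the WLS estimate is close to the comparison point.** Put $\Delta=h(v_{\rm wls})-h(v_{\rm lin})$. Write $v_{\rm wls}=\lambda v_{\rm lin}+Gg'$ with $\ell Gg'=0$. Lemma 3(a) and (5) give

$$\tfrac5{12}\|g'\|\le\|C(v_{\rm lin})v_{\rm wls}\|\le\|\Delta\|.$$

At any $b\in\mathcal B$, we have $|(Gg')_b|\le\alpha\|g'\|$, and the magnitudes of $v_{\rm wls}$ and $v_{\rm lin}$ differ by at most $\alpha\|\Delta\|$. Hence $\big||\lambda|-1\big|\lesssim\alpha\|\Delta\|$.

Since $M_\perp v_{\rm gnd}=0$,

$$v_{\rm wls}^*M_\perp v_{\rm wls}-v_{\rm lin}^*M_\perp v_{\rm lin}=(|\lambda|^2-1)\,g^*Tg+2\operatorname{Re}(\bar\lambda\,g^*Tg')+g'^*Tg'.$$

By (15), the absolute value of this expression is at most a constant times

$$\big(\alpha\|\Delta\|+\alpha^2\|\Delta\|^2\big)\varsigma E+\big(1+\alpha\|\Delta\|\big)E\|\Delta\|+\eta\|\Delta\|^2\ \lesssim\ E\|\Delta\|+\eta\|\Delta\|^2.$$

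Now apply (8), with $z=v_{\rm gnd}$ and $r=\epsilon_\perp$, to the lifts of $v_{\rm wls}$ and $v_{\rm lin}$, and subtract. We find that $\langle\epsilon_\perp,\Delta\rangle$ equals the expression just bounded, minus

$$\sum_{i\ \rm voltmeter}\frac{\epsilon_{\perp,i}}{2h_i(v_{\rm gnd})}\Big(\Delta_i^2+2\Delta_i\big(h_i(v_{\rm lin})-h_i(v_{\rm gnd})\big)\Big).$$

In this sum, $|\epsilon_{\perp,i}|\lesssim\eta\,h_i(v_{\rm gnd})$ and $|h_i(v_{\rm lin})-h_i(v_{\rm gnd})|\lesssim|U_ig|\,h_i(v_{\rm gnd})$. By (15), the sum is also at most a constant times $E\|\Delta\|+\eta\|\Delta\|^2$ in absolute value.

Finally, $\tilde h-h(v_{\rm lin})=\epsilon_\perp-q$. So $F(v_{\rm wls})\le F(v_{\rm lin})$ reads

$$\|\Delta\|^2\le2\langle\epsilon_\perp-q,\Delta\rangle\lesssim E\|\Delta\|+\eta\|\Delta\|^2.$$

For small $\eta$, this gives $\|\Delta\|\lesssim E$.

**Step 4: certification.** We have $h(v_{\rm wls})-h(v_{\rm gnd})=\epsilon_\parallel+q+\Delta$. By (16), Lemma 3(a) applies to $v_{\rm wls}$, which is therefore interior and stationary. Its residual is $r=\epsilon_\perp-q-\Delta$, so $|r_i|\lesssim\eta\sqrt{w_{b(i)}}$ at each voltmeter.

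Write $M(r,v_{\rm wls})=M_\perp+M(r',v_{\rm wls})$, where

$$r_i'=r_i-\epsilon_{\perp,i}\ \text{ (power)},\qquad r_i'=r_i-\epsilon_{\perp,i}\frac{|v_{{\rm wls},b}|}{|v_{{\rm gnd},b}|}\ \text{ (voltmeter at }b).$$

The two magnitudes differ by at most $|U_ig|+|\Delta_i|/\sqrt{w_b}$. Hence

$$\|r'\|\lesssim\|q+\Delta\|+\|\epsilon_\perp\odot Ug\|+\eta\|\Delta\|\lesssim E.$$

By (11),

$$\|GM(r,v_{\rm wls})G-T\|_{\rm op}\lesssim\alpha E\le\eta^2.$$

Thus $\|GM(r,v_{\rm wls})G\|_{\rm op}\lesssim\eta$, and Lemma 3(b) completes the proof. ∎

### C. Sharpness (Proposition 5)

Take a lossless triangle in which lines 1–2 and 1–3 have unit reactance, and line 2–3 has reactance $1/t$ with $0<t\le1/20$. Meter all magnitudes, the injection at bus 1, and the flow on line 2–3 at bus 2. All weights equal one, and $v_{\rm gnd}=(1,1,1)$.

The eigenvalues of $K$ are $3/2$, $1$ and $t^2/2$. The proof of Corollary 7 therefore gives $\alpha\lesssim t^{-2}$. Let the only error be $\zeta=400t^2\le1$ in the reactive injection. Then $\alpha\|\epsilon\|\lesssim1$.

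Choose $\phi$ with $2-2\cos\phi=\zeta$. The state $(1,e^{\mathrm j\phi},e^{-\mathrm j\phi})$ fits everything except the line flow, so

$$\min F\le4t^2\sin^2\phi\le4t^2\zeta=\zeta^2/100.$$

Conjugating $v$ negates active powers and preserves the other measurements. All active readings are zero, so $F(\bar v)=F(v)$. A unique solution would therefore be real after a phase rotation.

Suppose $v$ is real, $v_1>0$ and $F(v)\le\zeta^2/100$. Then every $|v_b|$ is within $\zeta/10$ of one. The reactive injection is $v_1(2v_1-v_2-v_3)$. It is at most $0.44\zeta$ if $v_2,v_3>0$, and at least $1.44$ otherwise. In both cases it differs from $\zeta$ by more than $\zeta/10$, a contradiction. ∎

### D. Hardness (Theorem 9)

**Equations.** Take a Boolean circuit of NAND gates. Introduce a variable $\xi_i\in\{0,1\}$ for each input and each gate output, and one slack variable for each gate. For a gate with inputs $a$ and $b$, impose

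$$\xi_a+\xi_b+2\xi_{\rm out}+\xi_{\rm slack}=3.$$

Also require the circuit output to equal one. The solutions of these equations are in bijection with the satisfying inputs.

**Network.** Take a reference bus $0$, and one *anchor* bus for each variable and each equation. Join each anchor to bus $0$ by a line, and meter its flow at the anchor, with reading zero. Meter the injection at every anchor. All voltmeters read one.

The anchor of variable $i$ is joined to two new buses $i^+$ and $i^-$. The anchor of an equation $\sum_ic_i\xi_i=c_0$ is joined to each $i^+$ by $c_i$ parallel lines.

In a state with $F=0$ and $v_0=1$, all anchors have voltage one. Each injection reading then prescribes the sum of the neighbouring voltages, counted with multiplicity.

At the anchor of variable $i$, prescribe $v_{i^+}+v_{i^-}=2\cos\phi$. For unit phasors, this holds exactly when

$$v_{i^\pm}=\cos\phi\pm\mathrm j(2\xi_i-1)\sin\phi\qquad\text{for some }\xi_i\in\{0,1\}.$$

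At the anchor of an equation, prescribe

$$\sum_ic_iv_{i^+}=\cos\phi\sum_ic_i+\mathrm j\sin\phi\Big(2c_0-\sum_ic_i\Big).$$

This holds exactly when $\sum_ic_i\xi_i=c_0$. The data are rational, and the states with $F=0$ correspond bijectively, up to phase, to the satisfying inputs.

**Margin.** At any such state, consider a perturbation $(\dot\theta,\dot u)$ with $\dot\theta_0=0$. The voltmeter rows of $H$ bound $\|\dot u\|$. The flow meter at an anchor $a$ gives

$$|\dot s_{\rm flow}|=|\dot v_a-\dot v_0|\ge|\dot\theta_a|.$$

At the anchor $a$ of variable $i$, differentiating the injection gives

$$|v_{i^+}\dot\theta_{i^+}+v_{i^-}\dot\theta_{i^-}|\lesssim|\dot s_{\rm inj}|+|\dot s_{\rm flow}|+|\dot u_a|+|\dot u_{i^+}|+|\dot u_{i^-}|.$$

The measurements on the right are disjoint for different $i$. Summing squares and using (12) yields $\|H(\dot\theta,\dot u)\|\ge c\phi\,\|(\dot\theta,\dot u)\|$ on a subspace of dimension $2n-1$. Hence $\rho\ge c\phi$. For infinite voltmeter weights, set $\dot u=0$ in the same argument.

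**Conclusion.** A satisfiable circuit produces an instance in the stated class. Angles with errors less than $\phi$ reveal the sign of each $\theta_{i^+}$, and hence a satisfying input. Running a polynomial-time algorithm for its time bound and checking its output would therefore decide circuit satisfiability.

The reduction preserves the number of solutions. By the Valiant–Vazirani theorem [19], a polynomial-time algorithm that finds the satisfying input of every uniquely satisfiable circuit implies $\mathrm{NP}=\mathrm{RP}$. This proves the last claim. ∎
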